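\documentclass[12pt]{article}

\usepackage{amsfonts,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\perm}{\operatorname{per}}
\newcommand{\corr}{\operatorname{corr}}
\newcommand{\inner}[1]{\langle #1\rangle}

\begin{document}

\title{Gaussian Noise Sensitivity of the Squared Permanent,\\ Row by Row}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kalai and Kindler showed that, for a real or complex $n\times n$ Gaussian
matrix $X$, noise of level $\epsilon=\omega(1/n)$ decorrelates $|\perm(X)|^2$,
and that the noisy value is close in $L_2$ to an explicit polynomial of degree
$d$ once $d\gg1/\epsilon$. We give a short proof, with explicit bounds, that
treats both fields at once and uses no Hermite expansion. It consists of one
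count of quadruples of permutations and one elementary inequality. For fixed
$d$, we prove their assertion about constant-depth circuits for polynomial-size
circuits with arithmetic or majority gates. We also show that, at a fixed noise
level and for a small enough constant error, it fails for polynomial-size
AND/OR/NOT circuits that are given the bits of the entries.
\end{abstract}

\section{Introduction}

\paragraph{BosonSampling.}
When $n$ photons pass through a linear-optical network, the probability of an
outcome without collisions is the squared modulus of the permanent of an
$n\times n$ submatrix of the matrix of the network. Aaronson and Arkhipov
\cite{AA13} proposed sampling from this distribution as a demonstration of
quantum speed-up. For a random network with many modes the rescaled submatrix is
nearly Gaussian. This led Kalai and Kindler \cite{KK14} to ask how the squared
permanent of a Gaussian matrix responds to noise.

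\paragraph{Noise sensitivity of Gaussian matrices.}
We call a vector or matrix \emph{Gaussian} if its entries are independent
standard normal variables, either all real or all circularly symmetric complex,
with $\Ex|x|^2=1$. Let $X$ and $U$ be independent $n\times n$ Gaussian matrices
over the same field, and put
\[
f(X)=|\perm(X)|^2,\qquad
g(X)=\Ex\bigl[f(\sqrt{1-\epsilon}\,X+\sqrt{\epsilon}\,U)\bigm|X\bigr].
\]
Norms and inner products are taken with respect to the law of $X$. We write
$f'=f-\Ex f$, $g'=g-\Ex g$ and
$\corr(f,g)=\inner{f',g'}/(\|f'\|_2\|g'\|_2)$. A polynomial in a complex matrix
may involve the conjugates of the entries. The following is Theorem~1 of
\cite{KK14}, with explicit bounds and with the circuit model specified.

\begin{theorem}\label{thm:main}
Let $n\ge2$ and $0<\epsilon<1$. The following hold in both the real and the
complex case.

(i) $0<\corr(f,g)\le 2/\sqrt{\epsilon n}$. In particular, $\corr(f,g)=o(1)$
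when $\epsilon=\omega(1/n)$.

(ii) For every $d\ge1$ there is a polynomial $p_d(X)$ of degree at most $d$ with
\[
\|g-p_d\|_2^2\le 4(1-\epsilon)^{\lfloor d/2\rfloor}\,\|g'\|_2^2 .
\]
In particular, $\|g-p_d\|_2^2=o(\|g\|_2^2)$ when $\epsilon d\to\infty$.

(iii) Each coefficient of $p_d$ is an integer polynomial in $\epsilon$ that can
be computed in time polynomial in $n$, uniformly in $d$. An arithmetic circuit
of depth two and size $n^{O(d)}$ computes $p_d$ exactly. A Boolean circuit with
majority gates, of absolute constant depth and size $n^{O(d)}$, computes
$p_d(X)$ to within $2^{-n}$ whenever all entries of $X$ have modulus at most $n$
(an event of probability $1-e^{-\Omega(n^2)}$).
\end{theorem}

The proof rests on the linearity of the permanent in each row. It makes $g$ a
polynomial in $t=1-\epsilon$, and $p_d$ is obtained by dropping the high powers
of $t$. It also means that the inner product of two noisy values involves only
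the fourth moments of a single row, which are sums over the pairings of four
objects. Each way of deciding how many rows use each pairing turns out to be
counted exactly $(n!)^2$ times. Real matrices allow three pairings and complex
matrices allow two, and for parts (i) and (ii) this is the only difference
between them.

\medskip\noindent
The exact formula of \cite{KK14} comes out as well.

\begin{corollary}[of the proof]\label{cor:exact}
For complex matrices and $0<\epsilon<1$,
\[
\corr(f,g)^2=\frac{(2-\epsilon)\,(1-(1-\epsilon)^n)}{\epsilon n\,(1+(1-\epsilon)^n)} .
\]
If $\epsilon=c/n$ with $c>0$ fixed, this tends to $(2/c)\tanh(c/2)$.
\end{corollary}

\paragraph{The circuit model.}
The original part (iii) promises a constant-depth approximation up to a
constant, and specifies neither the gates nor the size. The sketch in
\cite{KK14} and the later accounts \cite{Kal16,Kal26} point to $\mathbf{AC}^0$,
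that is, to polynomial size and AND, OR and NOT gates only. If the error is to
be an arbitrarily small constant times $\Ex g=n!$, this reading is false, as we
show in Appendix~1. For fixed $d$ the assertion becomes true if we either admit
majority gates, as above, or keep AND, OR and NOT and admit size
$\exp(O(n^\gamma))$ for any fixed $\gamma>0$ (Section~\ref{s:disc}).

\medskip
Section~\ref{s:back} describes the earlier proof and the sources of our
argument. Section~\ref{s:proof} contains the whole proof of
Theorem~\ref{thm:main}, followed by a short discussion, and
Section~\ref{s:conc} concludes. The proof does not depend on the appendix.

\section{Background}\label{s:back}

\subsection{Noise sensitivity and noisy BosonSampling}

The argument of \cite{KK14} works entry by entry. For each field it sets up an
orthonormal family of eigenfunctions of the noise operator, expands $f$ in
products of these functions, collects equal terms, and sums the squared
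coefficients in each degree. The real case needs a separate computation, since
different pairs of permutations then give the same term of top degree. These
coincidences are counted through cycles, the top weight is evaluated with the
identity $\sum_{\pi\in S_n}2^{\operatorname{cyc}(\pi)}=(n+1)!$, and the lower
weights are reduced to the top one.

Oh, Jiang and Fefferman \cite{OJF23} follow the same route in the complex case,
on the way to a sampling algorithm. We know of no simpler proof in the
literature. Related second moments for Haar-random networks are obtained by
representation theory in \cite{MTM26}, and truncation in powers of a noise
parameter is used for partially distinguishable photons in \cite{RMC18}.

We arrive at the same weights and the same polynomial $p_d$ as \cite{KK14}. All
the steps listed above, for both fields, are replaced by
Proposition~\ref{prop:count}.

\subsection{Pairings and moments of permanents}

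Aaronson and Arkhipov \cite{AA13} found that
$\Ex|\perm(X)|^4=(n+1)(n!)^2$ in the complex case. Writing such a moment as a
count of tables of permutations is a standard method; see Nezami \cite{Nez21}
for permanents, and Beck, Lv and Potechin \cite{BLP25} for determinants. The
calculation closest to ours is that of Facchi, Mariano, Parisi, Pascazio and
Scardicchio \cite[Eqs.~(24), (43), (45)]{FMP26}. Using contour integrals and
auxiliary Gaussian fields, they attach a pairing to every row and column, and
obtain the complex fourth moment as a sum of $n+1$ equal terms. In the absence
of noise, our count is an elementary form of theirs. What we add is that noise
merely puts a weight on each pairing, so that this count already yields the
noise sensitivity theorem.

Two other devices below are classical. The expansion by rows is an instance of
the Hoeffding, or Efron--Stein, decomposition \cite{ES81}. Reading orthogonality
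off a generating function in two variables is familiar from the theory of
orthogonal polynomials. We need no results about either.

\section{Noise sensitivity -- real and complex Gaussian matrices}\label{s:proof}

Let $\kappa=1$ in the real case and $\kappa=0$ in the complex case, and put
$w_k=1+\kappa k$. We use the Isserlis--Wick formula \cite{Iss18} for the fourth
moments of a Gaussian vector $x$:
\begin{equation}\label{e:wick}
\Ex\bigl[x_{j_1}\bar x_{j_2}x_{j_3}\bar x_{j_4}\bigr]=[12|34]+[14|23]+\kappa\,[13|24].
\end{equation}
Here $[12|34]$ is $1$ if $j_1=j_2$ and $j_3=j_4$, and is $0$ otherwise, and
likewise for the other two pairings. (The formula can be checked directly from
$\Ex x_j^2=\kappa$ and $\Ex|x_j|^4=2+\kappa$.)

\paragraph{The noisy value as a polynomial in the noise.}
For $t\in[0,1]$ let $g_t$ be the function $g$ at noise level $\epsilon=1-t$, so
that $g_1=f$. A noisy row $y=\sqrt t\,x+\sqrt{1-t}\,u$ satisfies
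$\Ex[y_j\bar y_l\mid x]=\delta_{jl}+t(x_j\bar x_l-\delta_{jl})$. The rows of $U$
are independent, and therefore
\begin{equation}\label{e:rows}
g_t(X)=\sum_{\sigma,\tau\in S_n}\ \prod_{i=1}^n
\Bigl(\delta_{\sigma(i)\tau(i)}
+t\bigl(x_{i\sigma(i)}\bar x_{i\tau(i)}-\delta_{\sigma(i)\tau(i)}\bigr)\Bigr)
=:\sum_{k=0}^n t^kf_k(X).
\end{equation}
The coefficient $f_k$ is a real-valued polynomial of degree at most $2k$, and
$f_0=n!$.

\paragraph{The inner product of two noisy values.}

\begin{proposition}\label{prop:count}
For all $s,t\in[0,1]$,
\[
\inner{g_s,g_t}=(n!)^2\sum_{k=0}^n w_k\,(st)^k .
\]
\end{proposition}

\begin{proof}
By \eqref{e:rows} and the independence of the rows of $X$, the inner product is
a sum, over $\sigma_1,\dots,\sigma_4\in S_n$, of a product over the rows. Since
$x_j\bar x_l-\delta_{jl}$ has mean zero, \eqref{e:wick} shows that row $i$
contributes the factor
\[
[12|34]+st\,[14|23]+\kappa st\,[13|24],\qquad\text{where } j_r=\sigma_r(i).
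\]
Expand the product by choosing for each row one of the three pairings, its
\emph{type}. Fix a choice with $a$, $b$ and $c$ rows of the respective types. We
must count the quadruples such that, in every row, paired permutations agree.

In such a quadruple, \emph{all four permutations map the rows of a given type
onto the same set of columns}. Indeed, a column $j$ is taken once by each
permutation, and the permutations that take it in a given row form a union of
pairs of that row's type. So either all four take $j$ in one row, or a pair
takes it in one row and the complementary pair in another. In the latter case
the two rows have the same type, since a pair determines its pairing.

Now choose $\sigma_1$, in $n!$ ways. On the $m$ rows of a given type, the partner
of $\sigma_1$ is determined. The other two permutations coincide there, and may
be any of the $m!$ bijections onto the columns used by $\sigma_1$. This gives
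$n!\,a!\,b!\,c!$ quadruples. As the types can be chosen in $n!/(a!\,b!\,c!)$
ways,
\[
\inner{g_s,g_t}=(n!)^2\sum_{a+b+c=n}\kappa^c(st)^{b+c},
\]
with $0^0=1$. Finally, $\sum_{b+c=k}\kappa^c=w_k$.
\end{proof}

Comparing the coefficients of $s^jt^k$ in the proposition gives
\begin{equation}\label{e:orth}
\inner{f_j,f_k}=(n!)^2\,w_k\,\delta_{jk}.
\end{equation}

\subsubsection*{Proof of Theorem \ref{thm:main}}

Let $t=1-\epsilon$ and $A(t)=\sum_{k=1}^n w_kt^{k-1}$. By \eqref{e:orth} we have
$f'=\sum_{k\ge1}f_k$ and $g'=\sum_{k\ge1}t^kf_k$, and hence
\[
\|f'\|_2^2=(n!)^2A(1),\qquad \inner{f',g'}=(n!)^2\,tA(t),\qquad
\|g'\|_2^2=(n!)^2\,t^2A(t^2).
\]
The terms $k=2j-1$ and $k=2j$ of $A(t)$ are each at most $2w_jt^{2j-2}$, so
\begin{equation}\label{e:double}
A(t)\le4A(t^2).
\end{equation}

\paragraph{The correlation is small when $\epsilon n$ is large.}
The sequence $w_k$ is nondecreasing and $t^{k-1}$ is decreasing. Chebyshev's sum
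inequality therefore gives
$A(t)\le\frac1nA(1)\sum_{k=1}^nt^{k-1}\le A(1)/(\epsilon n)$. With
\eqref{e:double} this proves part (i):
\begin{equation}\label{e:corr}
\corr(f,g)^2=\frac{A(t)}{A(t^2)}\cdot\frac{A(t)}{A(1)}\le\frac4{\epsilon n}.
\end{equation}

\paragraph{Proof of Corollary \ref{cor:exact}.}
Substitute $A(t)=(1-t^n)/(1-t)$ in the identity in \eqref{e:corr}. For the limit
use $(1-c/n)^n\to e^{-c}$.

\paragraph{Approximation by a polynomial of low degree.}
We may assume that $d\le2n$, since $g$ itself has degree at most $2n$. Let
$D=\lfloor d/2\rfloor$ and $p_d=\sum_{k\le D}t^kf_k$. By \eqref{e:orth} and
\eqref{e:double},
\[
\|g-p_d\|_2^2=(n!)^2\sum_{k=D+1}^nw_kt^{2k}\le(n!)^2\,t^{D+2}A(t)\le4t^D\|g'\|_2^2 .
\]
Since $t^D\le e^{-\epsilon D}$ and $\|g'\|_2\le\|g\|_2$, part (ii) follows.

\paragraph{The coefficients.}
Write each factor of \eqref{e:rows} as
$(1-t)\delta_{\sigma(i)\tau(i)}+t\,x_{i\sigma(i)}\bar x_{i\tau(i)}$, and take the
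second summand on a set $I$ of $r$ rows. Then $\sigma$ and $\tau$ must agree off
$I$, so they restrict to bijections $\alpha,\beta$ from $I$ onto a common set
$J$. Each pair $\alpha,\beta$ has $(n-r)!$ such extensions. Thus
\[
g_t=\sum_{r=0}^n(n-r)!\,t^r(1-t)^{n-r}Q_r,\qquad
Q_r=\sum_{|I|=|J|=r}\ \sum_{\alpha,\beta}\ \prod_{i\in I}x_{i\alpha(i)}\bar x_{i\beta(i)} .
\]
Dropping the powers of $t$ above $D$ leaves
\begin{equation}\label{e:pd}
p_d=\sum_{r=0}^Dc_rQ_r,\qquad
c_r=(n-r)!\sum_{k=r}^D(-1)^{k-r}\binom{n-r}{k-r}t^k .
\end{equation}
The coefficient of a monomial of degree $2r$ is $c_r$ times the number of pairs
$\alpha,\beta$ that produce it. A complex monomial displays $\alpha$ and
$\beta$, so this number is $0$ or $1$ and is found by inspection. A real
monomial is a bipartite multigraph on rows and columns, to be split into two
matchings that cover the same vertices. The number is $0$ unless every degree is
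$0$ or $2$, and is then $2^\ell$, where $\ell$ counts the components with more
than two vertices. All of this takes time polynomial in $n$.

\paragraph{The circuits.}
The sum $Q_r$ has at most $n^{2r}$ terms. So \eqref{e:pd} is a sum of at most
$2n^d$ products, each of a constant and at most $d$ entries or conjugates. This
is the arithmetic circuit.

For the Boolean circuit, separate real and imaginary parts, which multiplies the
number of terms by at most $2^d$, and round the inputs and constants to $B$
binary places. We have $d\le2n$, $|c_r|\le2^nn!$ and $|x_{ij}|\le n$, so the
total error is at most $2^{O(n\log n)-B}$. This is below $2^{-n}$ for a suitable
$B=O(n\log n)$. The sum and the product of $N$ integers of $N$ bits are
computable by constant-depth circuits of size $N^{O(1)}$ with majority gates
(see \cite{HAB02}). One layer of products followed by one sum evaluates the
rounded expression exactly. This proves part (iii). \qed

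\subsection{Discussion}\label{s:disc}

\paragraph{Sharpness.}
Since $A(t)\ge A(t^2)$ and $A(t)\ge t^{n-1}A(1)$, the identity in \eqref{e:corr}
gives $\corr(f,g)^2\ge(1-\epsilon)^{n-1}$. The correlation thus stays away from
zero when $\epsilon=O(1/n)$.

\paragraph{Hermite coefficients.}
Expanding \eqref{e:rows} as it stands shows that $f_k$ is $(n-k)!\,Q_k$ with
every factor $|x_{ij}|^2$ replaced by $|x_{ij}|^2-1$. Up to normalization, the
resulting products are the basis functions of \cite{KK14}. Hence $p_d$ is their
polynomial, and the same count of pairs $\alpha,\beta$ gives its coefficients in
their basis.

\paragraph{Determinants.}
Kalai and Kindler expected their results to carry over to $|\det(X)|^2$. In the
proof of Proposition~\ref{prop:count}, on the rows of each type, two of the
permutations equal $\sigma_1$ and the other two differ from it by one and the
same permutation of those rows. The product of the four signs is therefore $1$.
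So the proposition, parts (i) and (ii) of the theorem, and the corollary hold
unchanged for $|\det(X)|^2$.

\paragraph{Circuits without majority gates.}
One can add $N$ bits in a constant number of rounds by repeatedly adding groups
of $\lceil N^\theta\rceil$ numbers by truth table, for any fixed $\theta>0$. For
fixed $d$ and $\gamma>0$, this standard device turns the Boolean circuit of part
(iii) into an AND/OR/NOT circuit of constant depth and size $\exp(O(n^\gamma))$.

\section{Conclusion}\label{s:conc}

The decay of correlation and the low-degree approximation both follow from one
count and from the inequality $A(t)\le4A(t^2)$. The count also explains the
weights found in \cite{KK14}. In units of $(n!)^2$, the weight in degree $2k$ is
the number of ways to divide the integer $k$ among the pairings that join the
two copies of the squared permanent. Complex matrices have one such pairing,
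which gives $1$, and real matrices have two, which gives $k+1$.

\appendix

\section{Appendix 1: Why $\mathbf{AC}^0$ does not suffice}

The circuit sketched in \cite{KK14} estimates $p_d$ from a sample of its terms.
The obstacle is cancellation, which is already present in
\[
L:=\frac{f_1}{n!}=\frac1n\sum_{i,j}\bigl(|x_{ij}|^2-1\bigr).
\]
The sign of $L$ behaves like a majority of $n^2$ bits, and we adapt the standard
argument that $\mathbf{AC}^0$ cannot approximate majority (see \cite{OW07}). It
uses Boppana's theorem \cite{Bop97}: if $b:\{0,1\}^N\to\{0,1\}$ is computed by a
circuit of size $S$ and depth $\Delta$, with AND and OR gates of unbounded
fan-in and negations on the inputs, then
$\sum_{e}\Pr[b(z)\ne b(z^{\oplus e})]\le O(\log S)^{\Delta-1}$. Here $z$ is
uniform and $z^{\oplus e}$ is $z$ with bit $e$ flipped.

\begin{proposition}\label{prop:ac0}
For each fixed $0<\epsilon<1$ there is an $\eta>0$ with the following property,
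over either field. Let $p$ be $g$, or $p_d$ with $d\ge2$. Consider AND/OR/NOT
circuits of constant depth and size $n^{O(1)}$ in which each input bit is a
function of a single entry of $X$. Let $h(X)$ be the output, read as a signed
binary integer times a scale that depends only on $n$. Then, for all large $n$,
\[
\Pr\bigl[\,|h-p|>\eta\,n!\,\bigr]>\eta .
\]
\end{proposition}

\begin{proof}
We first show that a bit $b(X)$ computed by such a circuit satisfies
\begin{equation}\label{e:bit}
|\Ex[bL]|\le(\log n)^{O(1)}/n .
\end{equation}
Take independent Gaussian matrices $X^0,X^1$ and an independent uniform
$z\in\{0,1\}^{n\times n}$. Let $X(z)$ be the Gaussian matrix whose entry in
position $e$ is $x_e^{z_e}$. This entry is independent of $X(z^{\oplus e})$, so
\[
\Ex[bL]=\frac1n\sum_e\Ex\Bigl[\bigl(b(X(z))-b(X(z^{\oplus e}))\bigr)
\bigl(|x_e^{z_e}|^2-1\bigr)\Bigr].
\]
Let $K$ be the maximum of $\bigl||x|^2-1\bigr|$ over the entries of $X^0$ and
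$X^1$; then $\Ex K=O(\log n)$. Once $X^0$ and $X^1$ are fixed, each input bit is
a constant or a literal in $z$. Boppana's theorem bounds the conditional value
of the sum by $K(\log n)^{O(1)}$ in absolute value, and \eqref{e:bit} follows.

Put $u=h/n!$ and $q=p/n!$, and let $u_M,q_M$ be these variables clipped to
$[-M,M]$. We have $u_M=-M+\int_{-M}^M\mathbf 1[u>\theta]\,d\theta$, and comparing
the output with a constant takes constant depth and polynomial size, uniformly
in $\theta$. Since $\Ex L=0$, \eqref{e:bit} gives $\Ex[u_ML]=o(1)$ for each
fixed $M$.

On the other hand, \eqref{e:orth} gives $\Ex[qL]=w_1t\ge t$ and
$\|q\|_2^2\le\sum_{k\ge0}(k+1)t^{2k}\le\epsilon^{-2}$, where $t=1-\epsilon$. Also
$\|L\|_4=O(1)$, because $L$ is a normalized sum of independent centered variables
with a common finite fourth moment. By the inequalities of H\"older and Markov
we can fix $M=M(\epsilon)$ so that
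\[
|\Ex[(q-q_M)L]|\le\|q\|_2\,\|L\|_4\,\Pr[|q|>M]^{1/4}\le t/3 .
\]
Next fix $\eta=\eta(\epsilon)>0$ with $2(\eta^2+4M^2\eta)\le t^2/9$. Suppose that
$\Pr[|u-q|>\eta]\le\eta$. Then $\|u_M-q_M\|_2^2\le\eta^2+4M^2\eta$, and since
$\|L\|_2^2=w_1\le2$ we get $|\Ex[(q_M-u_M)L]|\le t/3$. Altogether
$t\le\Ex[qL]\le2t/3+o(1)$, which is impossible for large $n$.
\end{proof}

For fixed $\epsilon$ we have $\|g\|_2\le n!/\epsilon$, so the proposition also
rules out approximation in $L_2$ by these circuits to within a small constant
times $\|g\|_2$. It concerns computing the noisy value from $X$, and makes no
claim about sampling.

\end{document}
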